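\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\dist}{dist}
\def\bR{{\mathbb R}}
\def\cX{{\mathcal X}}
\def\cL{{\mathcal L}}
\def\cH{{\mathcal H}}
\def\rk{\rho_{\rm kkt}}
\def\rmu{\rho_{\rm mult}}
\def\ra{\rho_{\rm all}}
\newtheorem{algo}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf\Large On the Exact Worst-Case Q-Factor of the Eckstein--Silva Augmented Lagrangian Method at a Unique KKT Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the augmented Lagrangian method with the relative error criterion of Eckstein and Silva, with tolerance $\sigma\in(0,1)$, on convex programs whose KKT system satisfies a local error bound with modulus $\kappa$. Zhao and Chen proved Q-linear convergence of the multipliers for penalty parameters $c>2\kappa(\sigma+\sqrt\sigma)$. For problems with a unique KKT point, we determine the exact worst-case Q-factor for every constant $c>2\kappa\sqrt\sigma$. As $c\to\infty$ it equals $\kappa\sqrt{1+\sigma}/(c+\gamma_0\kappa+O(1/c))$, where $\gamma_0\approx0.565$ is defined by a differential equation and does not depend on $\sigma$. The proof uses an invariance of the error bound under pseudo-orthogonal transformations. If only the multiplier is assumed unique, the same expansion holds with a strictly smaller constant $\gamma_\sigma$. Thus, for large $c$, multiple primal solutions slow down the dual sequence in the worst case. The threshold $2\kappa\sqrt\sigma$ is sharp: above it the convergence is Q-linear without any uniqueness assumption, and at or below it the convergence can be sublinear on a quadratic program in two variables.
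\end{abstract}

\section{Introduction}

The penalty parameter of an augmented Lagrangian method is chosen by weighing the cost of the subproblems against the contraction of the multiplier error. When the subproblems are solved to a fixed relative accuracy, this contraction also depends on the tolerance. The objective of this paper is to find the precise dependence for the method of \citet{ES}, applied to
\begin{equation}\label{prob}
\min_{x\in\cX}\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\quad g(x)\le0.
\end{equation}
Here $\cX$ is a Euclidean space, $f$ is closed, proper and convex, $h:\cX\to\bR^{m_1}$ is affine, and $g:\cX\to\bR^{m_2}$ has convex, continuously differentiable components.

The criterion of \citet{ES} has a single tolerance $\sigma$ and can be tested from a subgradient of the augmented Lagrangian. \citet{AS} showed that it makes the whole dual sequence converge. \citet{ZC} assumed in addition a local error bound with modulus $\kappa$. They proved that, for a penalty parameter $c>2\kappa(\sigma+\sqrt\sigma)$, the distance to the dual solution set eventually contracts by the factor
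\begin{equation}\label{zc}
\frac{\kappa\sqrt{1+\sigma}}{\sqrt{c^2-2\kappa(\sigma+\sqrt\sigma)c+\kappa^2(1+\sigma)}}
=\frac{\kappa\sqrt{1+\sigma}}{c-(\sigma+\sqrt\sigma)\kappa+O(1/c)}.
\end{equation}
Later work has added relaxation \citep{EY} and proximal terms \citep{ZLYT,YZLT} to the method. The last two papers prove linear rates, again under sufficient conditions on the parameters. We are not aware of an improvement of \eqref{zc} or of a matching lower bound.

The closest tight results concern the proximal point algorithm (PPA) for maximal monotone operators. For that algorithm the factor $\kappa/\sqrt{c^2+\kappa^2}$ of \citet{R76} is attained by a planar rotation; see \citet{TY} and \citet{GY}, who also treat relaxation. Worst-case analyses of other inexact proximal methods were given by \citet{BTB}. These results do not settle the present question. The errors in the Eckstein--Silva method lie in the primal space, while progress is measured in the dual space. Moreover, the operator comes from a convex program and so has more structure than monotonicity. For instance, an error bound for a convex subdifferential implies quadratic growth \citep{AG,LDZ}.

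For problems with a unique KKT point, we determine the worst-case Q-factor for all $\sigma\in(0,1)$ and all constant $c>2\kappa\sqrt\sigma$. The main step is to write the error bound in terms of an indefinite quadratic form. A change of variables preserving this form removes the subproblem error, and what remains is a question about convex functions in the plane. The answer involves the equation
\[
\chi'(\beta)^2+\chi(\beta)^2=\nu+\sin^2\beta,\qquad\chi(0)=0,
\]
whose increasing solution defines a constant $\gamma_\nu:=\chi'(\pi/2)$. For a unique KKT point, the optimal replacement for $-(\sigma+\sqrt\sigma)$ on the right of \eqref{zc} is $\gamma_0$. If only the multiplier is unique, it is $\gamma_\sigma$, and $0<\gamma_\sigma<\gamma_0$.

Without any uniqueness assumption, we show that $2\kappa\sqrt\sigma$ is the exact threshold for guaranteed linear convergence. We also show that the worst-case factor is then $\kappa\sqrt\sigma/(c-\kappa\sqrt\sigma)$ for $2\kappa\sqrt\sigma<c\le(2+\sigma)\kappa\sqrt\sigma$. All worst cases range over problems, starting points and approximate solutions accepted by the criterion.

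Sect.~\ref{sec:pre} collects the tools from convex analysis, and Sect.~\ref{sec:algo} recalls the algorithm. Sect.~\ref{sec:rate} develops the inequalities and constructions and then proves the main theorem. Sect.~\ref{sec:con} concludes.

\subsection*{Notation}
All spaces are finite dimensional, and products carry the Euclidean product norm. We write $t_+:=\max\{t,0\}$, $e:=(1,0)\in\bR^2$ and $s:=\sqrt\sigma$. The conjugate of a convex function $\phi$ is $\phi^*$.

\section{Preliminaries}\label{sec:pre}

For $p=(\lambda,\mu)\in\bR^m$, $m:=m_1+m_2$, the Lagrangian is $\cL(x,p):=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$ if $\mu\ge0$, and $-\infty$ otherwise. We write $(y,u)\in\partial\cL(x,p)$ if $y$ is a subgradient in $x$ and $-u$ is a supergradient in $p$. The mapping $\partial\cL$ is monotone and its zeros are the KKT points. We assume throughout that KKT points exist. They then form the product $X^*\times P^*$ of the primal and dual solution sets.

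Let $F(x,u):=f(x)$ if $h(x)+u_1=0$ and $g(x)+u_2\le0$, and $F(x,u):=+\infty$ otherwise. This function is closed, proper and convex, and \citep[eq.~(23)]{ES}
\begin{equation}\label{FL}
(y,u)\in\partial\cL(x,p)\iff(y,p)\in\partial F(x,u).
\end{equation}
To \emph{move a KKT point $(x^*,p^*)$ to the origin} means to replace $F$ by $F(x^*+x,u)-\langle p^*,u\rangle-F(x^*,0)$. Afterwards $F\ge0$, and $F=0$ on $X^*\times\{0\}$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $q$ is an $\varepsilon$-subgradient of a closed proper convex function at $v$, then some $q'$ is a subgradient at some $v'$ with $\|q'-q\|,\|v'-v\|\le\sqrt\varepsilon$ \citep{BR}.
\item[(F2)] A maximal monotone mapping is not locally bounded at any boundary point of its domain \citep[Corollary 12.38]{RW}.
\item[(F3)] A sequence of closed convex functions $F_k\ge0$ with $F_k(0)=0$ has a subsequence that epi-converges to a function $F_\infty$ of the same kind. Along it, the graphs of $\partial F_k$ converge to the graph of $\partial F_\infty$. The last assertion is Attouch's theorem \citep[Theorems 7.6, 7.17 and 12.35]{RW}.
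\end{enumerate}

\section{An Inexact Augmented Lagrangian Method}\label{sec:algo}

For $c>0$, the augmented Lagrangian is
\[
\cL_c(x,p):=f(x)+\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\big(\|(\mu+cg(x))_+\|^2-\|\mu\|^2\big).
\]

\begin{center}
\fbox{\begin{minipage}{.95\textwidth}
\begin{algo}\label{alg}{\bf The method of \citet{ES}.}\end{algo}
Fix $\sigma\in(0,1)$, a sequence $\{c_k\}$ with $\inf_kc_k>0$, $p^0\in\bR^{m_1}\times\bR^{m_2}_+$ and $w^0\in\cX$. For $k=1,2,\ldots$,
\begin{enumerate}
\item[\bf1.] find $x^k$ and $y^k\in\partial_x\cL_{c_k}(x^k,p^{k-1})$ such that
\begin{equation}\label{crit}
\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2,
\end{equation}
where $u^k:=\big(-h(x^k),\ \min\{\mu^{k-1}/c_k,-g(x^k)\}\big)$;
\item[\bf2.] set $p^k:=p^{k-1}-c_ku^k$ and $w^k:=w^{k-1}-c_ky^k$.
\end{enumerate}
\end{minipage}}
\end{center}

We call any infinite sequence generated in this way a \emph{run}, and put $d_k:=\dist(p^k,P^*)$. By \citet[eq.~(24)]{ES}, a run satisfies
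\begin{equation}\label{step}
(y^k,u^k)\in\partial\cL(x^k,p^k),\qquad p^{k-1}=p^k+c_ku^k.
\end{equation}
If there are only equality constraints, \eqref{step} is equivalent to the inclusion in Step 1 together with the update of $p^k$.

For any KKT point $(x^*,p^*)$, monotonicity and \eqref{crit} give the basic estimate of \citet{ES},
\[
\|(w^k-x^*,p^k-p^*)\|^2\le\|(w^{k-1}-x^*,p^{k-1}-p^*)\|^2-(1-\sigma)c_k^2\|u^k\|^2.
\]
Hence every run satisfies
\begin{equation}\label{sum}
\|y^k\|\le s\|u^k\|\quad\mbox{and}\quad\sum_k\|u^k\|^2<\infty.
\end{equation}

\section{Worst-Case Rate Analysis}\label{sec:rate}

\subsection{An error bound condition}

We use the assumption of \citet{ZC}, which is the growth condition of \citet{Luque} applied to $\partial\cL$.

\begin{assumption}\label{ass}
There are $\kappa,\epsilon_0>0$ such that
\[
\dist(x,X^*)^2+\dist(p,P^*)^2\le\kappa^2\big(\|y\|^2+\|u\|^2\big)
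\]
whenever $(y,u)\in\partial\cL(x,p)$ and $\|(y,u)\|\le\epsilon_0$.
\end{assumption}

Multiplying $f$, $h$ and $g$ by $\kappa$ and dividing $c_k$ by $\kappa$ changes the modulus to $1$ and leaves $x^k$, $p^k$ and $w^k$ unchanged. We therefore take $\kappa=1$. The general statements follow on replacing $c$ by $c/\kappa$.

\begin{definition}
The Q-factor of a run is $\limsup_kd_k/d_{k-1}$, with $0/0:=0$. For $c>2s$, let $\ra(c)$ be the supremum of the Q-factors of all runs with $c_k\equiv c$ on all problems satisfying Assumption \ref{ass} with $\kappa=1$. Define $\rmu(c)$ in the same way for problems with a unique multiplier, and $\rk(c)$ for problems with a unique KKT point.
\end{definition}

Clearly $\rk\le\rmu\le\ra$. The formulas below involve
\begin{equation}\label{omega}
\omega(t):=\min_{0\le a\le1}\frac{t-2as}{1+\sigma-a^2}=
\begin{cases}
(t-2s)/\sigma,&t\le s(2+\sigma),\\[1mm]
\dfrac{t+\sqrt{t^2-4\sigma(1+\sigma)}}{2(1+\sigma)},&t\ge s(2+\sigma).
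\end{cases}
\end{equation}
To verify the equality, note that $\omega=\omega(t)$ solves $\max_{0\le a\le1}\{2as+\omega(1+\sigma-a^2)\}=t$. The maximizer is $a=1$ if $\omega\le s$, and $a=s/\omega$ otherwise.

\subsection{A family of plane curves}

For $\nu\in[0,1)$, let $\chi_\nu$ solve
\[
\chi'=\sqrt{(\nu+\sin^2\beta-\chi^2)_+}\quad\mbox{on }[0,\pi/2],\qquad\chi(0)=0.
\]
The right side is continuous, bounded and nonincreasing in $\chi\ge0$, so there is exactly one solution. Put $\tau(\beta):=(\sin\beta,\cos\beta)$ and $n(\beta):=(-\cos\beta,\sin\beta)$, so that $n'=\tau$ and $\tau'=-n$. Define
\[
\zeta_\nu:=\chi_\nu n+\chi_\nu'\tau,\qquad\gamma_\nu:=\chi_\nu'(\pi/2)=\langle e,\zeta_\nu(\pi/2)\rangle,
\]
and define the continuous function $\Gamma$ on $[0,1]$ by
\[
\Gamma(\sin\beta):=\langle e,\zeta_0(\beta)\rangle=\chi_0'(\beta)\sin\beta-\chi_0(\beta)\cos\beta.
\]
Then $\Gamma(0)=0$ and $\Gamma(1)=\gamma_0$. Numerical integration gives $\gamma_0\approx0.565$; no proof uses this value.

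\begin{lemma}\label{curve}
\begin{enumerate}
\item[(a)] One has $\|\zeta_\nu(\beta)\|^2=\nu+\sin^2\beta$ and $\zeta_\nu(0)=(0,\sqrt\nu)$. On $(0,\pi/2)$, $\zeta_\nu'$ is a positive multiple of $\tau$. In particular, both coordinates of $\zeta_\nu(\beta)$ are positive for $\beta>0$.
\item[(b)] One has $r\le\Gamma'(r)\le r/\gamma_0$ for $0<r<1$. Hence $1/2\le\gamma_0\le1/\sqrt2$.
\item[(c)] If $\nu>0$, then $0<\gamma_\nu<\gamma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R(\beta):=\sqrt{\nu+\sin^2\beta}$. At any point of $(0,\pi/2)$ where $\chi_\nu\ge R$, one has $(\chi_\nu-R)'=-R'<0$. Following $\chi_\nu-R$ backwards from such a point would give $\chi_\nu(0)>R(0)$, which is false. So on $(0,\pi/2)$ the function $\chi_\nu$ is smooth, $\chi_\nu'>0$ and $\chi_\nu^2+\chi_\nu'^2=R^2$. The last identity extends to the endpoints. Differentiating it gives
\[
\zeta_\nu'=(\chi_\nu+\chi_\nu'')\tau=\frac{\sin\beta\cos\beta}{\chi_\nu'}\,\tau.
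\]

(b) With $r=\sin\beta$, this formula gives $\Gamma'(r)=r^2/\chi_0'$. Since $(\chi_0/\sin\beta)'=\Gamma(r)/r^2>0$, the quotient $\chi_0'/r=\sqrt{1-(\chi_0/r)^2}$ decreases. It therefore lies in $[\gamma_0,1]$. Integrating the resulting bounds on $\Gamma'$ gives $1/2\le\gamma_0\le1/(2\gamma_0)$.

(c) Positivity follows from (a). Let $H:=(\chi_0^2+\nu\sin^2\beta)^{1/2}$. Lagrange's identity for the vector $(\chi_0,\sqrt\nu\sin\beta)$ and its derivative gives, on $(0,\pi/2]$,
\[
H'^2+H^2=\nu+\sin^2\beta-\frac{\nu\,\Gamma(\sin\beta)^2}{H^2}<\chi_\nu'^2+\chi_\nu^2.
\]
Thus $H'<\chi_\nu'$ wherever $H\ge\chi_\nu$. Since $H(0)=\chi_\nu(0)$, the backward argument in (a) yields $H(\pi/2)<\chi_\nu(\pi/2)$. Consequently $\gamma_\nu^2=1+\nu-\chi_\nu(\pi/2)^2<1-\chi_0(\pi/2)^2=\gamma_0^2$.
\end{proof}

\subsection{Consequences of the error bound}

The first lemma follows a convex function along the semicircle with diameter $[0,u]$.

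\begin{lemma}\label{arc}
Let $\psi$ be convex and finite near the closed unit ball, and suppose that $\|q\|^2\le\nu+\|v\|^2$ whenever $q\in\partial\psi(v)$ and $\|v\|\le1$. Let $\|u\|=1$, $p\in\partial\psi(u)$ and $\psi(0)\le\psi(u)+b$ with $b\ge0$. Put $P=(P_1,P_2):=(\langle p,u\rangle,\|p-\langle p,u\rangle u\|)$. Then
\[
P_1\ge-b\quad\mbox{and}\quad\langle P,n(\beta)\rangle\le\chi_\nu(\beta)+b\quad\mbox{for all }\beta\in[0,\pi/2].
\]
If $\nu=b=0$, then $\langle p,u\rangle\ge\Gamma(\|p\|)$.
\end{lemma}

\begin{proof}
The subgradient inequality gives $P_1\ge\psi(u)-\psi(0)\ge-b$. After adding a dummy variable if necessary, identify a plane containing $u$ and $p$ with $\bR^2$, so that $u=e$ and $p=P$. For $0\le\beta<\pi/2$ set
\[
v(\beta):=u+\cos\beta\,n(\beta)=\sin\beta\,\tau(\beta),\qquad
M(\beta):=\frac{\psi(v(\beta))-\psi(u)}{\cos\beta}.
\]
The function $M$ is locally Lipschitz, and $M(0)\le b$. For any $q\in\partial\psi(v(\beta))$, convexity gives
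\begin{equation}\label{chord}
\langle p,n\rangle\le M\le\langle q,n\rangle.
\end{equation}
At almost every $\beta$ one has $(\psi\circ v)'=\langle q,v'\rangle$, where $v'=\cos\beta\,\tau-\sin\beta\,n$. Hence
\[
M'=\langle q,\tau\rangle-(\langle q,n\rangle-M)\tan\beta\le\langle q,\tau\rangle.
\]
Where $M>\chi_\nu$, \eqref{chord} gives $\langle q,n\rangle>\chi_\nu\ge0$. Since $\|q\|^2\le\nu+\sin^2\beta$, it follows that $M'\le\chi_\nu'$ almost everywhere on this set. Therefore $M\le\chi_\nu+b$. Now \eqref{chord} proves the second inequality, at $\beta=\pi/2$ by continuity.

Let $\nu=b=0$ and $\|p\|=\sin\beta>0$. The points $P$ and $\zeta_0(\beta)$ lie in the first quadrant and have equal norms. If $P$ had the smaller first coordinate, it would have the larger second one. Then $\langle P,n\rangle>\langle\zeta_0,n\rangle=\chi_0(\beta)$, a contradiction. The case $p=0$ is trivial.
\end{proof}

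Functions of this kind arise by partial minimization.

\begin{lemma}\label{marg}
Let $G$ be closed, proper and convex, and let $\epsilon_0\in(0,\infty]$. Suppose that $\|q\|\le\|(\eta,v)\|$ whenever $(\eta,q)\in\partial G(z,v)$ and $\|(\eta,v)\|<\epsilon_0$. Let $(y,p)\in\partial G(x,u)$ with $\|(y,u)\|<\epsilon_0$, and set
\[
\psi(v):=\inf_z\{G(z,v)-\langle y,z\rangle\},\qquad V:=\{v:\|(y,v)\|<\epsilon_0\}.
\]
Then $\psi(u)=G(x,u)-\langle y,x\rangle$ and $p\in\partial\psi(u)$. Moreover, $\psi$ is finite on $V$, and $\|q\|^2\le\|y\|^2+\|v\|^2$ for all $v\in V$ and $q\in\partial\psi(v)$.
\end{lemma}

\begin{proof}
The first two assertions follow from the subgradient inequality at $(x,u)$. Thus $\psi$ is proper and convex, and its closure $\bar\psi$ has conjugate $G^*(y,\cdot)$.

Let $v\in V$ and $q\in\partial\bar\psi(v)$. Choose $v_j\to v$ and $z_j$ with
\[
G(z_j,v_j)-\langle y,z_j\rangle\to\bar\psi(v)=\langle q,v\rangle-G^*(y,q).
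\]
Then $(y,q)$ is an $\varepsilon_j$-subgradient of $G$ at $(z_j,v_j)$, with $\varepsilon_j\to0$. By (F1) and the hypothesis, $\|q\|\le\|(y,v)\|$.

By (F2), the connected open set $V$ contains no boundary point of the domain of $\partial\bar\psi$. It contains the point $u$ of this domain, so it lies in the domain. Hence $\psi=\bar\psi$ is finite on $V$.
\end{proof}

For a unique KKT point the error $y$ can be removed by a change of variables. This gives the key inequality, which strengthens the monotonicity relation $\langle x,y\rangle+\langle p,u\rangle\ge0$.

\begin{proposition}\label{key}
Let $F\ge0$ be closed and convex with $F(0,0)=0$. Suppose that
\begin{equation}\label{global}
\|x\|^2+\|p\|^2\le\|y\|^2+\|u\|^2\quad\mbox{whenever }(y,p)\in\partial F(x,u).
\end{equation}
Then every such quadruple with $\|p\|>\|y\|$ satisfies
\[
\langle x,y\rangle+\langle p,u\rangle\ge\big(\|u\|^2-\|x\|^2\big)\,
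\Gamma\left(\sqrt{\frac{\|p\|^2-\|y\|^2}{\|u\|^2-\|x\|^2}}\right).
\]
\end{proposition}

\begin{proof}
On $\cH:=\cX\times\bR^m$ consider the nondegenerate symmetric form
\[
[(x,u),(x',u')]:=\langle u,u'\rangle-\langle x,x'\rangle.
\]
With $U:=(x,u)$ and $Z:=(-y,p)$, condition \eqref{global} says that, for all $U,Z\in\cH$,
\begin{equation}\label{inv}
F(\cdot)\ge F(U)+[Z,\cdot-U]\quad\Longrightarrow\quad[Z,Z]\le[U,U].
\end{equation}
This statement involves the form but not the particular splitting $\cX\times\bR^m$.

For the given quadruple put $A:=[Z,Z]$, $B:=[U,U]$ and $C:=[Z,U]$. Then $0<A\le B$ and $C\ge0$, and we must show that $C\ge B\,\Gamma(\sqrt{A/B})$. If $C^2\ge AB$, this follows from $\Gamma(r)\le r$.

Otherwise the form is positive definite on the span of $U$ and $Z$. Diagonalize the form on the orthogonal complement of this span. This gives a splitting $\cH=\cH_-\oplus\cH_+$, orthogonal for the form, such that $U,Z\in\cH_+$ and $\pm[\cdot,\cdot]$ is an inner product on $\cH_\pm$. Denote the corresponding norms by $|\cdot|$, and put $G(z,v):=F(z+v)$ on $\cH_-\times\cH_+$.

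If $(\eta,q)\in\partial G(z,v)$, then \eqref{inv} applies to the pair $z+v$, $q-\eta$ and gives
\[
|q|^2-|\eta|^2\le|v|^2-|z|^2.
\]
Also $(0,Z)\in\partial G(0,U)$. By Lemma \ref{marg}, the function $\psi:=\inf_zG(z,\cdot)$ is finite, $Z\in\partial\psi(U)$, and $|q|\le|v|$ for $q\in\partial\psi(v)$. Furthermore $\psi(0)=0\le\psi(U)$. Lemma \ref{arc} with $\nu=b=0$, applied to $v\mapsto\psi(\sqrt B\,v)/B$, gives $C/B\ge\Gamma(\sqrt{A/B})$.
\end{proof}

\subsection{Two tools for the lower bounds}

The first tool uses one extra variable to cancel the inner product in \eqref{crit}.

\begin{lemma}\label{lift}
Consider an equality constrained problem satisfying Assumption \ref{ass} with $\kappa=1$, and sequences satisfying \eqref{step} with $c_k\equiv c$. Given $w^0$, put $w^k:=w^{k-1}-cy^k$ and $b_k:=\langle w^{k-1}-x^k,y^k\rangle$. Suppose that, for some $K>0$,
\begin{equation}\label{slack}
\sum_k|b_k|<\infty\quad\mbox{and}\quad b_k^2\le K\big(\sigma\|u^k\|^2-\|y^k\|^2\big)\quad\mbox{for all }k.
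\end{equation}
Add a free scalar variable $z$ with cost $z^2/2$. Then $\{p^k\}$ is the dual sequence of a run on the enlarged problem. This problem has modulus $1$ and solution sets $X^*\times\{0\}$ and $P^*$.

In particular, \eqref{slack} holds if $\{x^k\}$ is bounded, $\sum_k\|u^k\|<\infty$, and $\|y^k\|\le s'\|u^k\|$ for all $k$ with a fixed $s'<s$.
\end{lemma}

\begin{proof}
The new components of $x$ and $y$ both equal $z$, which proves the claims about the modulus and the solution sets. Let $W_k$ be the new component of $w^k$. Choose $W_0>0$ with $W_0^2\ge\max\{16K,\ 16\sup_k|b_k|,\ 8c\sum_k|b_k|\}$, and set
\[
z_k:=\frac{-2b_k}{W_{k-1}+\sqrt{W_{k-1}^2+4b_k}},\qquad W_k:=W_{k-1}-cz_k.
\]
By induction, $z_k$ is well defined, $|z_k|\le4|b_k|/W_0$ and $W_k\ge W_0/2$. Since $(W_{k-1}-z_k)z_k=-b_k$, the inner product in \eqref{crit} vanishes. Since $z_k^2\le b_k^2/K$, the criterion holds. Under the conditions of the last assertion, $\{w^k\}$ is bounded, so $b_k=O(\|u^k\|)$ and \eqref{slack} follows.
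\end{proof}

The second tool is a function that nearly attains the bounds of Lemma \ref{arc}. It vanishes near the origin, so copies of it at different scales can be added.

\begin{lemma}\label{block}
Let $\nu\in[0,1)$, $\beta_0\in(0,\pi/2]$ and $\varepsilon>0$. Put $P:=\zeta_\nu(\beta_0)$ and $U:=e+\varepsilon(P+P/\|P\|)$, so that $\|U\|>1$. There is a convex function $\psi\ge0$ on $\bR^2$ with Lipschitz gradient such that
\[
\psi(v)=0\ \mbox{ for }\|v\|\le\varepsilon,\qquad\nabla\psi(U)=P,\qquad
\|\nabla\psi(v)\|\le\min\big\{2,\sqrt{\nu+\|v\|^2}\big\}\ \mbox{ for all }v.
\]
\end{lemma}

\begin{proof}
Let $D$ be the convex hull of $\{0\}\cup\zeta_\nu([0,\beta_0])$. Put $\phi(q):=\langle e,q\rangle+\varepsilon(\|q\|+\|q\|^2/2)$ on $D$ and $\phi:=+\infty$ elsewhere, and let $\psi:=\phi^*$. Since $\phi$ is strongly convex, $\nabla\psi$ is Lipschitz. It takes values in $D$, so $\|\nabla\psi\|\le2$. Since $0\in D$ and $\langle e,\cdot\rangle\ge0$ on $D$, we have $\psi\ge0$, with equality for $\|v\|\le\varepsilon$. Also $U\in\partial\phi(P)$, so $\nabla\psi(U)=P$.

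Let $q=\nabla\psi(v)\ne0$ and $v':=v-\varepsilon(q+q/\|q\|)$. Then $q$ maximizes $\langle v'-e,\cdot\rangle$ on $D$. In particular $\langle v',q\rangle\ge\langle e,q\rangle\ge0$, so $\|v'\|\le\|v\|$.

Suppose that $\zeta_\nu(\beta)$ is a maximizer with $\beta>0$. Then $\langle v'-e,\tau(\beta)\rangle\ge0$, for otherwise Lemma \ref{curve}(a) would give a larger value slightly to the left of $\beta$. Thus $\sin\beta\le\|v'\|$ and $\|\zeta_\nu(\beta)\|^2\le\nu+\|v\|^2$. The points $0$ and $\zeta_\nu(0)$ satisfy this bound as well. As $q$ is a convex combination of maximizers from $\{0\}\cup\zeta_\nu([0,\beta_0])$, it satisfies the same bound.
\end{proof}

\subsection{The worst-case rates}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $\sigma\in(0,1)$ and $s=\sqrt\sigma$, and consider problems satisfying Assumption \ref{ass} with $\kappa=1$.
\begin{enumerate}
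\item[(a)] In every run, for all sufficiently large $k$ with $c_k>2s$,
\[
d_k\le\big(1+c_k\,\omega(c_k)\big)^{-1/2}d_{k-1}.
\]
In particular, the convergence is Q-linear if $\liminf_kc_k>2s$.

\item[(b)] Every run has $\sum_kd_k^2<\infty$. If $0<c\le2s$ and $\alpha>1/2$, the problem $\min\{z^2/2:-x=0\}$ on $\bR^2$ has a run with $c_k\equiv c$ and $d_k=(k+1)^{-\alpha}$.

\item[(c)] For every $c>2s$,
\begin{equation}\label{exact}
\rk(c)=\max_{a,r\in[0,1]}\left(1+\frac{c^2-2cas+2c(1-a^2)\Gamma(r)}{\sigma+(1-a^2)r^2}\right)^{-1/2}.
\end{equation}
This value is approached by problems with a continuously differentiable objective, four variables and three linear equality constraints. Moreover,
\begin{align}
\rk(c)&=\rmu(c)=\ra(c)=\frac s{c-s}&&\mbox{if }2s<c\le s(2+\sigma),\label{window}\\
\rk(c)&=\big(1+2\gamma_0c+c\,\omega(c-2\gamma_0\sigma)\big)^{-1/2}&&\mbox{if }c\ge1+4\sigma.\label{closed}
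\end{align}

\item[(d)] As $c\to\infty$ with $\sigma$ fixed,
\[
\rk(c)=\frac{\sqrt{1+\sigma}}{c+\gamma_0+O(1/c)},\qquad
\rmu(c)=\frac{\sqrt{1+\sigma}}{c+\gamma_\sigma+O(1/c)}.
\]
Hence $\rk(c)<\rmu(c)$ for all sufficiently large $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{sum}, the error bound applies to \eqref{step} for all large $k$. For such $k$, $u^k=0$ implies $d_k=0$. In the upper bounds we may therefore assume $u^k\ne0$.

\medskip
{\it (a)} Measure all lengths in units of $\|u^k\|$, and write $c=c_k$ and $a:=\dist(x^k,X^*)$. The error bound gives $a^2+d_k^2\le1+\sigma$. Let $\bar p$ be the projection of $p^{k-1}$ onto $P^*$, and put $q:=p^k-\bar p$. Then $\|q\|\ge d_k$ and $d_{k-1}=\|q+cu^k\|$. Monotonicity gives $\langle q,u^k\rangle\ge-as$.

If $a\le1$, then \eqref{omega} and $\omega(c)>0$ yield
\[
d_{k-1}^2\ge d_k^2+c(c-2as)\ge\big(1+c\,\omega(c)\big)d_k^2.
\]
If $a>1$, we use $d_{k-1}\ge\langle q+cu^k,u^k\rangle\ge c-as$. The Cauchy--Schwarz inequality gives $a+sd_k\le1+\sigma$. Since $\sigma/(c-s)\le1/s$,
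\[
d_k\le s-\frac{a-1}s\le s-\frac{\sigma(a-1)}{c-s}=\frac{s(c-as)}{c-s}\le\frac s{c-s}\,d_{k-1}.
\]
Finally, taking $a=1$ in \eqref{omega} shows that $s/(c-s)\le(1+c\,\omega(c))^{-1/2}$.

\medskip
{\it (b)} The first claim follows from \eqref{sum} and the error bound. For the second, consider $\min\{0:-x=0\}$. Here $\partial\cL(x,p)=\{(-p,x)\}$, so the modulus is $1$. Put $a_k:=(k+1)^{-\alpha}$ and
\[
p^k:=(-1)^ka_k,\qquad y^k:=-p^k,\qquad x^k=u^k:=(p^{k-1}-p^k)/c.
\]
Then \eqref{step} holds. Since $c\le2s$,
\[
\sigma|u^k|^2-|y^k|^2\ge\tfrac14(a_{k-1}+a_k)^2-a_k^2\ge a_k(a_{k-1}-a_k)\ge\alpha(k+1)^{-2\alpha-1}.
\]
Choose $w^0:=c\sum_{j\ge1}y^j$. The series alternates, so $|w^{k-1}|\le ca_k$ and $b_k=O(k^{-2\alpha})$. As $2\alpha>1$, condition \eqref{slack} holds, and Lemma \ref{lift} gives the run.

\medskip
{\it (c) The upper bound.} Move the KKT point to the origin. Take a run with Q-factor $Q>0$, and a subsequence along which $d_k/d_{k-1}\to Q$. Put $t_k:=\|u^k\|\to0$ and $F_k:=t_k^{-2}F(t_k\,\cdot)$. Along a further subsequence, $(x^k,p^k,y^k,u^k)/t_k$ converges to some $(x,p,y,u)$, and (F3) applies to $\{F_k\}$. By \eqref{FL} and graph convergence, $(y,p)\in\partial F_\infty(x,u)$. The error bound holds for $F_k$ with radius $\epsilon_0/t_k\to\infty$, so $F_\infty$ satisfies \eqref{global}.

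We have $\|u\|=1$, $\|y\|\le s$ and $\langle p,u\rangle\ge-s\|x\|>-c$. Hence $p+cu\ne0$ and $Q=\|p\|/\|p+cu\|$. If $\|p\|\le s$, then $Q\le s/(c-s)$, which is the value in \eqref{exact} at $a=1$. Otherwise $\|p\|>\|y\|$, and \eqref{global} gives $a:=\|x\|<1$. Define $r\in(0,1]$ by $\|p\|^2-\|y\|^2=(1-a^2)r^2$. Using Proposition \ref{key}, we get
\[
\|p\|^2\le\sigma+(1-a^2)r^2,\qquad\langle p,u\rangle\ge(1-a^2)\Gamma(r)-as.
\]
Now $Q^{-2}=1+(c^2+2c\langle p,u\rangle)/\|p\|^2$, and the numerator in \eqref{exact} is positive. So $Q$ is at most the right side of \eqref{exact}.

\smallskip
{\it The lower bound.} By continuity it suffices to approach the value in \eqref{exact} for $a\in[0,1)$ and $r=\sin\beta_0\in(0,1]$. Fix $\varepsilon,\delta>0$, and take $\psi$, $P$ and $U$ from Lemma \ref{block} with $\nu=0$.

Let $q^0:=P+cU$, and define the proximal point iterates of $\psi^*$ by
\[
q^{l-1}=q^l+cv^l,\qquad q^l=\nabla\psi(v^l).
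\]
Then $q^1=P$ and $v^1=U$. Since $\langle q^l,v^l\rangle\ge0$, we have $\|q^{l-1}\|^2\ge\|q^l\|^2+c^2\|v^l\|^2$. Also $\|v^l\|>\varepsilon$ whenever $q^l\ne0$. So there is a first index $N\ge2$ with $q^N=0$, and $v^1,\ldots,v^N$ are nonzero.

We repeat this finite orbit at the scales $1,\theta,\theta^2,\ldots$, with $\theta>0$ small. Below, the constants in $O(\theta)$ depend only on the data already fixed. The function
\[
\Psi(v):=\sum_{j\ge0}\theta^{2j}\psi(\theta^{-j}v)
\]
is convex and continuously differentiable, because $\|\nabla\psi\|\le2$. Given $v\ne0$, let $j$ be the first index with $\|v\|>\varepsilon\theta^j$. The earlier terms have zero gradient at $v$, so for small $\theta$
\begin{equation}\label{tail}
\|\nabla\Psi(v)\|\le\|v\|+\frac{2\theta^{j+1}}{1-\theta}\le\Big(1+\frac{2\theta}{\varepsilon(1-\theta)}\Big)\|v\|\le(1+\delta)\|v\|.
\end{equation}
In the same way, uniformly in $i\ge0$ and $\|v\|\le\varepsilon/\theta$,
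\begin{equation}\label{scale}
\theta^{-i}\nabla\Psi(\theta^iv)=\nabla\psi(v)+O(\theta).
\end{equation}

For $x=(x_1,x_2)\in\bR^2\times\bR$, consider
\[
\min\ \Psi(x_1/\delta)\quad\mbox{s.t.}\quad-x_1/\delta=0,\quad-x_2=0.
\]
Here $(y,u)\in\partial\cL(x,p)$ means that
\begin{equation}\label{graph}
x=(\delta u_1,\ u_2),\qquad p=(\nabla\Psi(u_1)-\delta y_1,\ -y_2).
\end{equation}
By \eqref{tail}, $\|(x,p)\|\le(1+2\delta)\|(y,u)\|$. So the origin is the only KKT point, and Assumption \ref{ass} holds with modulus $1+2\delta$.

With $\ell:=(1-a^2)^{-1/2}$, define
\begin{gather*}
p^0:=(q^0,(ca-s)\ell),\qquad p^1:=(P,-s\ell),\qquad p^l:=(q^l,0)\quad(2\le l<N),\\
p^{k+N}:=\theta p^k\quad(k\ge0).
\end{gather*}
Then \eqref{step} and \eqref{graph} determine $u^k$, $x^k$ and $y^k$. Write $k=iN+l$ with $1\le l\le N$. By \eqref{scale} and the Lipschitz continuity of $\nabla\psi$,
\[
\theta^{-i}u_1^k=v^l+O(\theta),\qquad\theta^{-i}y_1^k=O(\theta).
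\]
For $l\ge2$ we also have $\theta^{-i}y_2^k=O(\theta)$. For $l=1$ we have $\theta^{-i}y_2^k=s\ell$, while $\theta^{-i}u^k=(U,a\ell)$ has norm greater than $\ell$. Hence, for small $\theta$, there is $s'<s$ with $\|y^k\|\le s'\|u^k\|$ for all $k$. All these sequences decay geometrically. For every $i$,
\begin{equation}\label{ratio}
\frac{d_{iN+1}^2}{d_{iN}^2}=\frac{r^2+\sigma\ell^2}{\|P+cU\|^2+(ca-s)^2\ell^2}.
\end{equation}

Carry out this construction with $(1+2\delta)c$ in place of $c$, rescale to modulus $1$ and penalty $c$, and apply Lemma \ref{lift}. This gives a run on a problem of the stated form. As $\varepsilon,\delta\to0$, the ratio \eqref{ratio} tends to
\[
\frac{(1-a^2)r^2+\sigma}{(1-a^2)\big(r^2+2c\Gamma(r)+c^2\big)+(ca-s)^2},
\]
which is the square of the expression maximized in \eqref{exact}. This proves \eqref{exact}.

\smallskip
{\it The closed forms.} In the range of \eqref{window}, $1+c\,\omega(c)=(c-s)^2/\sigma$. So (a) gives $\ra\le s/(c-s)$, and $a=1$ in \eqref{exact} gives $\rk\ge s/(c-s)$.

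For \eqref{closed}, put $\vartheta:=2\gamma_0+\omega(c-2\gamma_0\sigma)$ and
\[
E(a,r):=c-2as-\vartheta\sigma+(1-a^2)\big(2\Gamma(r)-\vartheta r^2\big).
\]
By \eqref{omega}, $\min_aE(a,1)=0$. If $c\ge1+4\sigma$, then $\omega(c-2\gamma_0\sigma)\ge\omega(1+2\sigma)=1$, so $\vartheta\ge2\ge1/\gamma_0$. By Lemma \ref{curve}(b), $E$ is nonincreasing in $r$. Thus $\min_{a,r}E(a,r)=0$, which by \eqref{exact} means $\rk^{-2}=1+c\vartheta$.

\medskip
{\it (d)} The expansion of $\rk$ follows from \eqref{closed} and $\omega(t)=t/(1+\sigma)+O(1/t)$. The strict inequality will follow from Lemma \ref{curve}(c), so it remains to treat $\rmu$.

\smallskip
{\it The upper bound.} Move a KKT point to the origin, so that $P^*=\{0\}$. Fix a large $k$ with $d_k>0$, and replace $F$ by $t_k^{-2}F(t_k\,\cdot)$, where $t_k=\|u^k\|$. Write $(x,p,y,u)$ for the rescaled iterate. Let $\bar x$ be the projection of $x$ onto the rescaled set $X^*$, and put $a:=\|x-\bar x\|$. The function $\psi$ of Lemma \ref{marg}, with $G=F$, satisfies
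\[
\psi(0)\le-\langle y,\bar x\rangle\le-\langle y,x\rangle+as\le\psi(u)+as.
\]
Lemma \ref{arc} with $\nu=\sigma$, $b=as$ and $\beta=\pi/2$ gives $P_1\ge-as$ and $P_2\le\chi_\sigma(\pi/2)+as$.

Put $\Delta:=1+\sigma-\|p\|^2$. The error bound gives $a^2\le\Delta\le2$. Since $\chi_\sigma(\pi/2)^2+\gamma_\sigma^2=1+\sigma$,
\[
P_1^2=\|p\|^2-P_2^2\ge\gamma_\sigma^2-K_1\sqrt\Delta
\]
for an absolute constant $K_1$. Hence $|P_1|\ge\gamma_\sigma-K_1\sqrt\Delta/\gamma_\sigma$, and so
\[
P_1\ge|P_1|-2as\ge\gamma_\sigma-K\sqrt\Delta,\qquad K:=2+K_1/\gamma_\sigma.
\]
For $c\ge4$ we have $\|p+cu\|\ge c+P_1\ge c/2$. Also $\sqrt{1+\sigma}/\|p\|\ge1+\Delta/4$. Therefore
\[
\sqrt{1+\sigma}\,\frac{d_{k-1}}{d_k}\ge(c+P_1)\Big(1+\frac\Delta4\Big)
\ge c+\gamma_\sigma-K\sqrt\Delta+\frac{c\Delta}8\ge c+\gamma_\sigma-\frac{2K^2}c.
\]

\smallskip
{\it The lower bound.} Fix $\varepsilon,\delta>0$. Take $\psi$, $P$ and $U$ from Lemma \ref{block} with $\nu=\sigma$ and $\beta_0=\pi/2$. For small $\theta>0$ put
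\[
G(v,z):=\sum_{j\ge0}\theta^{2j}\big(\psi(\theta^{-j}v)+s\theta^{-j}z\big)_+\quad\mbox{if }z\le0,
\]
and $G(v,z):=+\infty$ if $z>0$. The Lipschitz constants of the terms are summable. Applying the sum rule to finite partial sums and letting the tail tend to zero shows that the subgradients of $G$ are the vectors
\[
(q,\eta)=\sum_{j\ge0}\lambda_j\theta^j\big(\nabla\psi(\theta^{-j}v),\,s\big)+(0,\eta_0).
\]
Here $\lambda_j\in[0,1]$ is a subgradient of $(\cdot)_+$ at the $j$th argument, $\eta_0\ge0$, and $\eta_0z=0$.

If $v=0$, then $q=0$. Otherwise, with $j$ as in \eqref{tail}, we have $\eta\ge\lambda_js\theta^j$ and
\[
\|q\|\le\lambda_j\sqrt{\sigma\theta^{2j}+\|v\|^2}+\delta\|v\|\le(1+\delta)\|(v,\eta)\|.
\]
Consider the problem $\min\{G(x_1/\delta,x_2):-x_1/\delta=0\}$. Here $(y,u)\in\partial\cL(x,p)$ means that
\[
x_1=\delta u,\qquad(p+\delta y_1,\ y_2)\in\partial G(u,x_2).
\]
Thus $X^*=\{0\}\times(-\infty,0]$, $P^*=\{0\}$, and Assumption \ref{ass} holds with modulus $1+2\delta$.

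Set $p^{2i}:=\theta^i(P+cU)$ and $p^{2i+1}:=\theta^iP$. We satisfy \eqref{step} as follows.
\begin{itemize}
\item For $k=2i+1$ we have $u^k=\theta^iU$. Choose $x_2^k=0$, $\eta_0=0$, $\lambda_j=0$ for $j<i$, and $\lambda_j=1$ for $j\ge i$. This is allowed once $\theta\|U\|\le\varepsilon$. It gives $\theta^{-i}y^k=(0,s)+O(\theta)$.
\item For $k=2i+2$ we have $\theta^{-i}u^k=P/c+O(\theta)$. Choose $x_2^k=-2\|u^k\|/s$. Since $\psi\le2\|\cdot\|$, we may take $\eta_0=0$ and all $\lambda_j=0$. This gives $\theta^{-i}y^k=O(\theta)$.
\end{itemize}
As $\|U\|>1$, for small $\theta$ there is $s'<s$ with $\|y^k\|\le s'\|u^k\|$ for all $k$. We rescale, apply Lemma \ref{lift} and let $\varepsilon,\delta\to0$, exactly as in (c). The odd steps give
\[
\rmu(c)\ge\frac{\|P\|}{\|P+ce\|}=\frac{\sqrt{1+\sigma}}{\sqrt{c^2+2\gamma_\sigma c+1+\sigma}}.
\]
Together with the upper bound, this proves (d).
\end{proof}

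We close with three comments on the theorem.

\begin{remark}
Part (a) improves \eqref{zc} under the same error bound, because $\omega(c)\ge(c-2s)/(1+\sigma)$ for $c>2s$. For $\kappa=1$, $\sigma=1/4$ and $c=2$, the factor \eqref{zc} is about $0.75$ and the factor in (a) is about $0.50$. The exact value \eqref{closed} for a unique KKT point is about $0.42$.
\end{remark}

\begin{remark}
When the subproblems are solved exactly, the multipliers are determined by the dual function alone. Part (d) shows that under \eqref{crit} the primal solution set affects their worst-case rate. In the example, the error bound does not penalize displacement along the ray $X^*$, and the invariance \eqref{inv} is lost.
\end{remark}

\begin{remark}
The lower bounds use chosen starting points and chosen errors, so a particular inner solver may do better. In (c) and (d) the slow step recurs periodically. This rules out any smaller factor valid for all sufficiently large $k$, but it does not determine the worst value of $\limsup_kd_k^{1/k}$. For $c>s(2+\sigma)$ we have bounded $\rmu(c)$ and $\ra(c)$ from both sides, but have not found their exact values.
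\end{remark}

\section{Conclusions}\label{sec:con}

Under a local KKT error bound with modulus $\kappa$, the Eckstein--Silva method with a constant penalty parameter is guaranteed to converge linearly exactly when $c>2\kappa\sqrt\sigma$. For problems with a unique KKT point, formula \eqref{exact} gives the best possible Q-factor throughout this range. For large $c$ the uniqueness of the primal solution cannot be dropped from that formula. If only the multiplier is unique, the second-order constant falls from $\gamma_0$ to $\gamma_\sigma$.

\end{document}
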